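# On the Noncomputability of Equilibria of Linear-Quadratic Differential Nash Games with Box Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two-player open-loop differential Nash games with constant rational matrices, positive definite quadratic costs and box constraints are investigated. It is proved that, by a choice of the targets, the equilibria of one tracking game on $[0,1]$ reproduce the fixed points of any continuous self-map of a given cube. Consequently, for every finite order of smoothness, there is a game with computable targets of that smoothness that has equilibria, none of which is computable. No algorithm approaches its set of equilibria at a computable rate. The same noncomputability is proved for a discounted game on an infinite horizon with zero targets and an integer initial state. For another fixed game, two properties of the initial state are shown to be undecidable: uniqueness of the equilibrium on all finite horizons, and global convergence on all finite horizons of the sequential quadratic Hamiltonian iteration with a suitable constant weight.

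**Keywords** Differential Nash games · Sequential quadratic Hamiltonian method · Pontryagin maximum principle · Computability

**Mathematics Subject Classification (2020)** 49N70 · 49N10 · 49M05 · 91A23 · 03D78

## 1 Introduction

Successive approximations schemes solve control problems by alternating the integration of the state and adjoint equations with a point-wise optimisation of the Hamiltonian of the Pontryagin maximum principle (PMP). They go back to work of I. A. Krylov and F. L. Chernous'ko [14], among others. A quadratic penalty on the updates, due to Y. Sakawa and Y. Shindo [25], led to the sequential quadratic Hamiltonian (SQH) method [7].

F. Calà Campana and A. Borzì [8] extended this method to open-loop Nash games. They proved that its update step is well posed and applied it, with a single setting of its parameters, to linear-quadratic (LQ) games with box constraints and tracking objectives. Convergence to an equilibrium was left open, and they recall the observation in [14] that convergence conditions for such schemes are hard to obtain.

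Two questions arise from that work. Is there a method, of SQH type or not, that solves every box-constrained LQ game to a prescribed accuracy? Can one at least recognise the games on which the SQH iteration is reliable? There are reasons to expect positive answers. Without constraints, LQ games reduce to linear boundary value problems and Riccati equations [12]. With constraints and one player, the SQH iteration with a large weight is a contraction. Constrained LQ games on an infinite horizon have also been reduced, in discrete time and under additional assumptions, to finite-horizon variational inequalities [2].

We show that both answers are negative. Our results are the following.

- One tracking game on $[0,1]$ contains every Brouwer fixed-point problem of a given dimension. For suitable computable targets, of any finite smoothness fixed in advance, no algorithm approximates its equilibria to prescribed accuracy (Theorem 3.2 and Corollary 3.4).
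- For a fixed game with zero targets, one cannot decide from the integer initial state whether the equilibrium is unique on all finite horizons. Nor can one decide whether the SQH iteration, with a suitable constant weight, converges globally on all of them (Theorem 4.2).
- On an infinite horizon with discounting, a standard setting in economics [11], the targets are not needed. There is a game specified by finitely many rational numbers that has equilibria but no computable one (Theorem 5.1 and Corollary 5.2).

The closest earlier results are of three kinds. First, V. P. Orevkov [20] and G. Baigger [1] constructed computable maps of the square without computable fixed points; see [6, 17] for the complete theory and [24] for an application to exchange economies. In these examples, as in the games of M. O. Rabin [23], the difficulty is placed in a freely chosen computable map or payoff. In our games the dynamics is linear, each player solves a strongly convex problem, and the only nonlinearity is the box.

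Second, saturated linear systems in discrete time simulate Turing machines [26], and their stability is undecidable [4]. J. Löfberg [15] recently deduced that stability of linear model predictive control is undecidable, and D. Hirota [13] found noncomputable basin probabilities in replicator dynamics. These results concern the long-run behaviour of trajectories that are themselves computable. Here the solution cannot be computed even on the first unit of time.

Third, finding equilibria is PPAD-hard in concave games [21] and in polymatrix games on paths [10], and equilibria of finite games are universal among real algebraic varieties [9]. The hardness results concern running time, and the equilibria of a finite rational game can always be computed. To our knowledge, neither noncomputability nor the undecidability statements above were known for open-loop LQ differential games.

Our examples are exact constructions, with large state dimension and non-diagonal weights, and we do not claim that they are generic. Accuracy means distance to an equilibrium, as in the comparison with the Riccati solution in [8]. We do not exclude the computation of strategies from which the players gain little by deviating.

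In Section 2, we formulate the games and show that a class of saturated linear systems can be realised as their PMP conditions. Section 3 treats tracking games. In Section 4, we simulate counter programs exactly in continuous time and obtain the undecidability results. Section 5 combines the two constructions on the infinite horizon. Some open questions conclude the paper.

## 2 PMP Characterisation and Saturated Systems

We consider the dynamics

$$y'=Ay+B_1u_1+B_2u_2,\qquad y(0)=y_0\in\mathbb R^n, \tag{1}$$

with measurable strategies $u_i(t)\in[0,1]^m$, and the costs

$$J_i=\frac12\int_0^T e^{-\rho t}\Big(|y-\bar y^i|_{L_i}^2+|u_i|^2\Big)dt+\frac12|y(T)-\bar y^i(T)|^2_{D_i},\qquad i=1,2. \tag{2}$$

Here $|y|_L^2=y^\top Ly$. All matrices are constant and rational, and $L_i,D_i$ are symmetric positive definite. We distinguish two cases.

- In the *finite case*, $T<\infty$, $\rho=0$, and the targets $\bar y^i$ are continuous.
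- In the *infinite case*, $T=\infty$, $\rho=1$, the targets are zero, and all terminal terms are omitted. The eigenvalues of $A$ have nonpositive real parts, so the states grow at most polynomially.

We denote by $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ the norm and scalar product of $L^2(0,T;e^{-\rho t}dt)$. A pair $(u_1,u_2)$ is a Nash equilibrium (NE) if each $u_i$ minimises $J_i$ when the other strategy is fixed. The set of NE points is denoted by $\mathcal N$.

Let $\sigma(s)=\min\{1,\max\{0,s\}\}$, applied componentwise to vectors. The adjoint variables and switching functions are

$$p_i(t)=-\int_t^Te^{(A^\top-\rho I)(s-t)}L_i(y-\bar y^i)(s)\,ds-e^{A^\top(T-t)}D_i(y-\bar y^i)(T),\qquad q_i=B_i^\top p_i .$$

The functional $J_i$ is strongly convex in $u_i$, with gradient $u_i-q_i$. The PMP condition is therefore necessary and sufficient:

$$(u_1,u_2)\in\mathcal N\iff u_i=\sigma(q_i)\ \text{ a.e.},\quad i=1,2. \tag{3}$$

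The SQH update of [8] maximises $q_i^k(t)\cdot w-\frac12|w|^2-\epsilon_k|w-u_i^k(t)|^2$ over the box. This gives

$$u_i^{k+1}=\sigma\big((1-\alpha_k)u_i^k+\alpha_kq_i^k\big),\qquad \alpha_k=\frac1{1+2\epsilon_k}. \tag{4}$$

In [8] the weights $\epsilon_k$ are selected adaptively. The choice $\epsilon_k=0$ is the classical scheme of [14].

**Definition 1** A *saturated system* consists of an equation

$$x'=A_0x+B_0u,\qquad x(0)=x_0,$$

together with the condition $u=\sigma(q[u])$, where

$$q[u](t)=Cx(t)+r(t)+Ex(T) \tag{5}$$

in the finite case, and

$$q[u](t)=Cx(t)+\int_0^\infty se^{-s}\,(Ex+E'u)(t+s)\,ds \tag{6}$$

in the infinite case. The matrices are constant and rational, and $CB_0=0$. In (5), we require $r\in C^1$ and $r(T)=r'(T)=0$. In (6), the eigenvalues of $A_0$ must have nonpositive real parts.

We call a state variable *readable* if no control appears in its first derivative. The condition $CB_0=0$ holds whenever $Cx$ involves only readable variables.

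The next proposition turns a saturated system into a game. Each player receives a copy of the system and an incentive to agree with the other, an idea related to the imitation games of [16].

**Proposition 2.1** *For every saturated system there is a game (1)–(2) whose NE points are exactly the pairs $(u,u)$ with $u=\sigma(q[u])$. Its matrices depend only on those of the system. Its initial state consists of two copies of $x_0$ and zeros, and its targets are constant rational matrices applied to $r'$. Moreover:*

*(i) if $u_1=u_2=u$, then $q_1=q_2=q[u]$;*

*(ii) $q_1-q_2=-\mathcal A(u_1-u_2)$, where $\mathcal A$ is a bounded linear operator with $\langle\mathcal Au,u\rangle\ge0$ for all $u$.*

*Proof* Append to the system the variables $w'=u$ and $v'=w$, with zero initial values, and let $\xi=(x,w,v)$. Player $i$ drives a copy $\xi_i$ of this system by $u_i$, and $y=(\xi_1,\xi_2)$. In the finite case, set

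$$M\xi=(0,\,-CA_0x,\,0),\qquad M_T\xi=(0,\,(C+E)x,\,0),\qquad g=(0,-r',0).$$

In the infinite case, set $M_T=0$, $g=0$ and

$$M\xi=(0,\ Cx-CA_0x-E'w,\ Ex+E'w).$$

Choose a positive integer $\mu$ such that $2\mu^2$ exceeds the norms of $M$ and $M_T$. With $j=3-i$, define

$$|y-\bar y^i|_{L_i}^2=\big|\mu(\xi_i-\xi_j)-\mu^{-1}(M\xi_j+g)\big|^2+|\xi_j|^2 .$$

Thus $\bar y^i$ equals $\mu^{-2}g$ in block $i$ and zero in block $j$, and $\bar y^i(T)=0$. Define $D_i$ in the same way, with $M_T$ in place of $M$ and without $g$. Both quadratic forms are positive definite.

The negative gradient of the running state cost with respect to $\xi_i$, without the discount factor, is

$$M\xi_j+g-\mu^2(\xi_i-\xi_j), \tag{7}$$

and similarly for the terminal cost.

Suppose that $u_1=u_2=u$. Then (7) equals $M\xi+g$, which has the form $(0,m_w,m_v)$. A unit impulse in a component of $u$ at time $t$ changes the corresponding components of $w(t+s)$ and $v(t+s)$ by $1$ and $s$. Therefore

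$$q_i(t)=\int_0^{T-t}e^{-\rho s}(m_w+s\,m_v)(t+s)\,ds+(C+E)x(T),$$

where the last term is absent in the infinite case. Since $CB_0=0$, we have $(Cx)'=CA_0x$. In the finite case, integration gives (5). In the infinite case, (6) follows from the identities

$$\int_0^\infty e^{-s}\big(Cx-(Cx)'\big)(t+s)\,ds=Cx(t),$$

$$\int_0^\infty(s-1)e^{-s}w(t+s)\,ds=\int_0^\infty se^{-s}u(t+s)\,ds.$$

This proves (i).

Next, let $\delta u=u_1-u_2$. The difference $\delta\xi=\xi_1-\xi_2$ depends linearly and boundedly on $\delta u$. The difference of the two expressions (7) is $-(M+2\mu^2I)\delta\xi$. Hence $q_1-q_2=-\mathcal A\,\delta u$ for a bounded linear operator $\mathcal A$ with

$$\langle\mathcal A\,\delta u,\delta u\rangle=\langle(M+2\mu^2I)\delta\xi,\delta\xi\rangle+\delta\xi(T)^\top(M_T+2\mu^2I)\delta\xi(T)\ge0 .$$

This proves (ii).

Finally, $(\sigma(a)-\sigma(b))^2\le(\sigma(a)-\sigma(b))(a-b)$ for real $a,b$. At a NE point, (3) and (ii) therefore give $\|\delta u\|^2\le\langle\delta u,q_1-q_2\rangle\le0$. So every NE is symmetric, and the first claim follows from (i) and (3). □

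When writing saturated systems, we let each occurrence of $\sigma$ in a differential equation stand for a new component of $u$. Equations of higher order are read as first-order systems, and initial values are zero unless stated otherwise.

## 3 Tracking Games on a Fixed Horizon

We use the standard notions of computable analysis [27]. A continuous function on a cube is *computable* if a program produces, for every $k$, a polynomial with rational coefficients that approximates it uniformly within $2^{-k}$. If such a function is strictly positive on a closed rational box, this can be verified in finite time.

Let $Q=[0,1]^d$, let $f:Q\to Q$ be continuous, and write $F(z)=f(z)-z$. Notice that

$$F_j(z)>0\ \Rightarrow\ z_j<1,\qquad F_j(z)<0\ \Rightarrow\ z_j>0. \tag{8}$$

Our games do not evaluate $F$. They reproduce only the signs of its components, by means of a sequence of tests. A *test* $(c,\varrho,j,\varsigma)$ consists of a rational point $c\in Q$, a rational radius $\varrho\in(0,1]$, an index $j\le d$ and a sign $\varsigma\in\{+,-,0\}$. It is *idle* if $\varsigma=0$.

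**Lemma 3.1** *There is a sequence of tests $(c^k,\varrho_k,j_k,\varsigma_k)$, $k\ge0$, such that the following hold for all $z\in Q$:*

*(a) if $\varsigma_k\ne0$ and $|z-c^k|_\infty\le3\varrho_k$, then $\varsigma_kF_{j_k}(z)>0$;*

*(b) if $\pm F_j(z)>0$, then there is $k$ with $j_k=j$, $\varsigma_k=\pm$ and $|z-c^k|_1<\varrho_k$.*

*If $f$ is computable, the sequence can be computed from a program for $f$.*

*Proof* List all non-idle tests that satisfy (a), padding the list with idle ones. Property (b) follows from continuity. For computable $f$, run the verifications of (a) for all tests in parallel, and output an idle test at each step at which no verification finishes. □

In the following construction, the tests are performed on time intervals accumulating at $t=0$. An accumulation of this kind also appears in the differential equation of M. B. Pour-El and I. Richards [22].

**Theorem 3.2** *Let $d\ge1$ and $\nu\ge0$ be integers. There are matrices for the game (1)–(2), with $T=1$, $y_0=0$ and $m=5d$, with the following property. For every continuous $f:Q\to Q$ there are targets of class $C^\nu$ such that:*

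*(i) at every NE, $u_1=u_2$, and the first $d$ components of $u_1$ form a constant vector $z$;*

*(ii) the map $(u_1,u_2)\mapsto z$ is a bijection from $\mathcal N$ onto the set of fixed points of $f$.*

*If $f$ is computable, so are the targets and their derivatives up to order $\nu$.*

*Proof* Let $b=\nu+2$. Consider the following saturated system, in which $j=1,\dots,d$ and $z_1,\dots,z_d$ are the first controls:

$$\begin{aligned}
S_j^{(b)}&=b!\,z_j,\\
P''&=(b+1)(b+2)\sum_j\Big[\sigma\big(S_j-t^bc_j(t)\big)+\sigma\big(t^bc_j(t)-S_j\big)\Big],\\
a_j'&=\sigma\big(t^{b+2}\eta_j^+(t)-P\big)-\sigma\big(t^{b+2}\eta_j^-(t)-P\big),\\
z_j(t)&=\sigma\big(S_j^{(b-1)}(1)/b!+a_j(1)\big).
\end{aligned} \tag{9}$$

The variables $S_j$ and $P$ are readable. The functions $c$ and $\eta_j^\pm$ enter only through the term $r$ of (5), so the matrices do not depend on $f$.

To define these functions, take the tests of Lemma 3.1 and set

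$$\lambda_k=\frac{\varrho_k}{2d},\qquad t_{-1}=1,\quad t_0=\frac12,\quad t_{k+1}=\frac{\lambda_kt_k}{4}\quad(k\ge0),\qquad c^{-1}=0 .$$

Fix piecewise polynomial functions $\chi,\beta:\mathbb R\to[0,1]$ of class $C^b$, with rational data. We require that $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$, and that $\beta$ is supported in $[1/2,1]$ and has maximum $1$. Put

$$c(t)=c^{k+1}+\chi(t/t_{k+1})\,(c^k-c^{k+1})\quad\text{on }[t_{k+1},t_k],\ k\ge-1,$$

$$\eta_j^\pm(t)=\sum_{k:\ j_k=j,\ \varsigma_k=\pm}2\varrho_k\,\beta(t/t_k).$$

Then $c(t)\in Q$, and the intervals $[t_k/2,t_k]$, $k\ge0$, are disjoint. For $l\le b$, the $l$th derivatives of $c$ and $\eta_j^\pm$ are bounded by a constant times $t^{-l}$. Hence $|r^{(l)}(t)|\le K t^{b-l}$ on $(0,1]$, with $K$ independent of $f$. It follows that $r\in C^{\nu+1}[0,1]$, and by construction $r(1)=r'(1)=0$. The same bound shows that $r',\dots,r^{(\nu+1)}$ are computable when the sequence of tests is.

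By the last equation in (9), every solution has constant $z\in Q$. Conversely, for constant $z\in Q$, the first three equations form a Lipschitz initial value problem and have a unique solution. In this solution, $S_j=t^bz_j$ and

$$\frac{P(t)}{t^{b+2}}=\int_0^1(b+1)(b+2)(1-s)s^b\,|z-c(st)|_1\,ds .$$

The weight in this integral is a probability density. For $\lambda\le1/2$, its mass on $[0,\lambda]$ is at most $(b+2)\lambda^{b+1}\le\lambda$.

If $t\in[t_k/2,t_k]$ and $s\in[\lambda_k,1]$, then $st\in[2t_{k+1},t_k]$, so $c(st)=c^k$. Therefore

$$\Big|\frac{P(t)}{t^{b+2}}-|z-c^k|_1\Big|\le d\lambda_k=\frac{\varrho_k}2,\qquad t\in[t_k/2,t_k]. \tag{10}$$

Since $P\ge0$, the variable $a_j$ can change only during a non-idle test with $j_k=j$, and only in the direction $\varsigma_k$. By (10), it does not change if $|z-c^k|_1\ge3\varrho_k$, and it does change if $|z-c^k|_1<\varrho_k$. Lemma 3.1 now gives

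$$\operatorname{sign}a_j(1)=\operatorname{sign}F_j(z),\qquad j=1,\dots,d.$$

The last equation in (9) reads $z_j=\sigma(z_j+a_j(1))$. By (8), it holds if and only if $F_j(z)=0$. Proposition 2.1 completes the proof. □

In particular, every nonempty compact set $Z\subset Q$ parametrises the equilibria of this one game for some targets. It suffices to take $f(z)=z+\min\{1,\operatorname{dist}(z,Z)\}(z^*-z)$ with $z^*\in Z$.

We turn to the consequences for computation.

**Definition 2** The set $\mathcal N$ is *approximable* if there is an algorithm that, on input $k$, returns a pair of step functions with rational data whose $L^2(0,1)$ distance from some NE is at most $2^{-k}$.

This is a weak requirement. The algorithm may be designed for the particular game, its running time is unrestricted, and the nearby NE may change with $k$. If $\mathcal N$ is not approximable, then no NE is computable.

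A closed subset of $Q$ is *effectively closed* if its complement in $Q$ is the union of a computable sequence of relatively open rational balls. We use the following case of a theorem of J. S. Miller [17], which is also proved in [6].

**Theorem 3.3** *Every nonempty, connected, effectively closed subset of $Q$ is the set of fixed points of a computable map $f:Q\to Q$.*

**Corollary 3.4** *For every $\nu\ge0$, the game of Theorem 3.2 with $d=3$ has computable targets of class $C^\nu$ for which $\mathcal N$ is nonempty and not approximable. Consequently, for every computable sequence of strategy pairs $u^k$ and every computable sequence of positive rationals $\delta_k\to0$,*

$$\limsup_{k\to\infty}\ \delta_k^{-1}\operatorname{dist}_{L^2(0,1)}(u^k,\mathcal N)=\infty . \tag{11}$$

*Proof* Let $I_0,I_1$ be disjoint recursively enumerable sets of positive integers that no recursive set separates. Let $Z$ be the set of numbers $\sum_{l\ge1}2\omega_l3^{-l}$, where $\omega_l\in\{0,1\}$, $\omega_l=0$ for $l\in I_0$, and $\omega_l=1$ for $l\in I_1$. This set is nonempty and effectively closed. So is the twisted cube of [6],

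$$Z^*=\big(Z\times[0,1]\times\{0\}\big)\cup\big(Z\times Z\times[0,1]\big)\cup\big([0,1]\times Z\times\{1\}\big).$$

Any two points of $Z^*$ are joined in $Z^*$ by finitely many segments parallel to the axes. By Theorem 3.3, $Z^*$ is the fixed-point set of a computable map $f$. We apply Theorem 3.2 to this map.

Suppose that $\mathcal N$ is approximable. By averaging the first three components over $[0,1]$, we can compute, for every $l$, a rational point within $3^{-l-1}$ of some $z\in Z^*$. If its third coordinate is at most $1/2$, then $z_3<1$, and so $z_1\in Z$. Otherwise $z_3>0$, and so $z_2\in Z$.

In either case we know a point of $Z$ within $3^{-l-1}$. The intervals of level $l$ of the Cantor set are at least $3^{-l}$ apart, so we can determine the digit $\omega_l$ of this point. This procedure is total, and it returns $0$ for $l\in I_0$ and $1$ for $l\in I_1$, a contradiction.

If (11) failed, we would have $\operatorname{dist}(u^k,\mathcal N)\le K\delta_k$ for some integer $K$ and all $k$. Searching for an index with small $K\delta_k$ would make $\mathcal N$ approximable. □

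The corollary applies to every implementation of the SQH scheme, whatever its rules for the weights, the grids and the restarts. It excludes geometric and algebraic rates, and also rates as slow as $1/\log\log k$.

## 4 Undecidability of the Convergence of the SQH Scheme

In Section 3, the computation is carried by the targets. We now let an autonomous system perform it.

A *counter program* has finitely many labels and finitely many counters with values in $\{0,1,2,\dots\}$. Each *rule* leads from one label to another. It is guarded by a conjunction of conditions "counter $=0$" or "counter $>0$", and it changes each counter by $-1$, $0$ or $1$. We consider programs in which exactly one rule applies at each step and no counter becomes negative. Initially, one counter contains an input $e\ge1$ and the others are zero. Such programs can carry out any algorithm [18].

Clocked simulations of discrete computation by differential equations are classical; see, e.g., [5]. Here we need an exact simulation that uses only rational coefficients and the function $\sigma$ of readable variables. Since the flow is invertible, we first make the program reversible, using the history construction of C. H. Bennett [3] in the form given for counter machines by K. Morita [19].

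We call $[2\pi k,2\pi(k+1)]$ the $k$th *cycle*.

**Lemma 4.1** *For every counter program there are a system $x'=A_0x+B_0\sigma(Cx)$, a computable number $\gamma\in(0,1)$ and a computable map $e\mapsto x_0(e)$ with integer values, with the following properties. The matrices are rational, $CB_0=0$, and the eigenvalues of $A_0$ lie in $\{0,\pm\mathrm i\}$. The solution starting at $x_0(e)$ executes the steps of the program on input $e$, in order and in distinct cycles, in the following sense.*

*(i) Each counter has a readable variable. It equals $\gamma$ times the content of the counter, except that it moves monotonically to the new value during a cycle in which the content changes.*

*(ii) Each rule has a readable variable. It equals $\varphi(t-2\pi k)$ in the cycles $k$ in which the rule is applied, and zero otherwise. Here $\varphi:[0,2\pi]\to[0,\gamma]$ is a computable continuous function that depends only on the rule, vanishes at both endpoints and attains $\gamma$.*

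*Proof* *Step 1: the input.* Introduce the variables $\vartheta(t)=t-\iota$, with an integer $\iota$, and $G''=\sigma(\vartheta)$. Constants are supplied by a state variable equal to $1$.

Suppose that $\iota=\lceil(2k-1)\pi\rceil$ with $k\ge1$. Then $G=0$ on the first halves of the cycles $0,\dots,k-1$. Moreover, $G\ge1$ from time $2\pi k$ on, because $2\pi k>\iota+2$ and $G(\iota+2)=7/6$.

All operations will take place in the first halves of the cycles, so $G$ can be tested like a counter. We start with all counters equal to zero and prepend the loop "while $G=0$, increase the input counter". Taking for $k$ the cycle of the $(e+1)$st test of $G$ loads the input $e$. This cycle can be computed from $e$ once the next two steps have been carried out.

*Step 2: reversibility.* We attach to each rule an *assertion*, which is a conjunction of conditions that holds after each application of the rule. We arrange that different rules entering the same label have contradictory assertions.

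Add two counters $h,\tilde h$, where $\tilde h=0$ at all original labels. Suppose that two rules enter an original label $\ell$. Redirect them to new labels $\ell_0$ and $\ell_1$, respectively, both with the assertion $\tilde h=0$, and add the following rules.

| From | To | Guard | Action | Assertion |
|---|---|---|---|---|
| $\ell_0$ | $\ell_1$ | $h>0$ | decrease $h$, increase $\tilde h$ | $\tilde h>0$ |
| $\ell_1$ | $\ell_0$ | none | increase $\tilde h$ | $\tilde h>0$ |
| $\ell_0$ | $\ell_2$ | $h=0$ | none | $h=0$ |
| $\ell_2$ | $\ell_2$ | $\tilde h>0$ | decrease $\tilde h$, increase $h$ | $h>0$ |
| $\ell_2$ | $\ell$ | $\tilde h=0$ | none | none |

These rules replace $h$ by $2h$ or $2h+1$ and reach $\ell$ with $\tilde h=0$ after finitely many steps. Each new label is entered by two rules with contradictory assertions, and the number of rules entering $\ell$ has decreased by one. We repeat this until every original label is entered by at most one rule.

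*Step 3: one step as a fixed list of operations.* Give every label except the initial one a flag, which equals $1$ when the program is at that label and $0$ otherwise. The initial label is represented by all these flags being zero. Give every rule a flag as well, initially zero. A step of the program is performed by three passes through all the rules.

1. If the program is at the source of the rule and its guard holds, increase the flag of the rule.
2. If the flag of the rule is positive, perform its action and update the label flags.
3. If the program is at the target of the rule and its assertion holds, decrease the flag of the rule.

By Step 2, the third pass lowers exactly the flag that the first pass raised.

A condition "$X>0$" can be replaced by "$X^*=0$", where $X^*$ is an auxiliary counter. Before the operation we increase $X^*$ if $X=0$, and after it we decrease $X^*$ if $X=0$.

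Thus each step consists of the same finite list of operations of the form

$$\text{if the counters with indices in }\mathcal S_l\text{ are all zero, add }s_l\text{ to counter }j_l,\qquad l=1,\dots,\Lambda .$$

Here flags are regarded as counters, $s_l=\pm1$ and $j_l\notin\mathcal S_l$. All counters start at zero and remain nonnegative.

*Step 4: the differential equation.* Choose $\theta\in(0,\pi/(4\Lambda)]$ with $\cos\theta$ and $\sin\theta$ rational. Set

$$\gamma=2\theta\int_{-\theta}^{\theta}(\cos t-\cos\theta)\,dt\in(0,1),$$

and fix an integer $\kappa\ge1/\gamma$. Represent counter $j$ by a variable $X_j$ satisfying

$$X_j''=\sum_{l:\ j_l=j}s_l\,(u_l^+-u_l^-),\qquad u_l^\pm=\sigma\Big(\cos\big(t-(4l-2\mp1)\theta\big)-\cos\theta-\kappa\sum_{i\in\mathcal S_l}X_i\Big). \tag{12}$$

The variable $G$ is included among the tested $X_i$ where needed. The shifted cosines are rational combinations of $\cos t$ and $\sin t$, which are generated by a harmonic oscillator starting at $(1,0)$. So the system has the required form.

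We describe a solution. As long as all $X_i\ge0$, the controls $u_l^\pm$ vanish outside the slot $[4(l-1)\theta,4l\theta]$ of each cycle. At the beginning of this slot, let all counter variables be at rest, at $\gamma$ times their contents.

If a tested variable is positive, then it is at least $\gamma$, and $u_l^\pm=0$ throughout the slot. Otherwise $u_l^+$ and $u_l^-$ are two copies of the pulse $(\cos t-\cos\theta)_+$, the second delayed by $2\theta$. Then $X_{j_l}$ moves monotonically by exactly $s_l\gamma$ and comes to rest again. In both cases the slot performs operation $l$, and all variables remain nonnegative.

By induction this describes a solution for all times. It is the only one, because the right-hand side is Lipschitz. This proves (i). The flag of an applied rule rises in one fixed slot and falls in another, which proves (ii). □

**Theorem 4.2** *There are matrices for the game (1)–(2) in the finite case, with zero targets, and a computable map $e\mapsto y_0(e)\in\mathbb Z^n$, such that the following hold.*

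*(a) Suppose that the Turing machine with index $e$ does not halt on the empty tape. Then, for every $T>0$, the game has exactly one NE. Moreover, there is $\epsilon_*(T)$ such that the iteration (4) converges to it in $L^2$, from every initial guess and for every bounded sequence of weights $\epsilon_k\ge\epsilon_*(T)$.*

*(b) Suppose that the machine halts. Then, for all sufficiently large $T$, the game has at least two NE points. Moreover, there is an initial guess from which, for every sequence of weights $\epsilon_k\ge0$, all iterates of (4) have distance at least $\sqrt T/8$ from $\mathcal N$.*

*In particular, neither of the following properties of $y_0\in\mathbb Z^n$ is decidable, or even recursively enumerable:*

- *for every $T$, the NE is unique;*
- *for every $T$, some constant weight makes (4) converge to a NE from every initial guess.*

*Proof* Take a program that simulates machine $e$. If the machine halts, the program sets a designated counter to $1$ and then loops forever. Let $X_*$ be the variable of this counter in Lemma 4.1, and let $\kappa\ge1/\gamma$ be an integer. Add three controls $v_1,v_2,v_3$ and the equations

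$$Y'=1-\sigma(\kappa X_*),\qquad Z_l'=2v_l-1,\quad l=1,2,3,$$

$$\begin{aligned}
v_1&=\sigma\big((Z_1-2Z_2-4Y)(T)\big),\\
v_2&=\sigma\big((2Z_1+Z_2-4Y)(T)\big),\\
v_3&=\sigma\big((Z_3-4Y)(T)\big).
\end{aligned} \tag{13}$$

We apply Proposition 2.1 to this system. Denote by $\hat u$ all controls other than $v_1,v_2,v_3$. They are determined by an initial value problem that does not involve $v$, and we denote their values by $\hat u^*$.

(a) In this case $Y(T)=T$, while $|Z_l(T)|\le T$. All arguments of $\sigma$ in (13) are at most $-T$. So $v=0$, and the NE is unique.

Let $\epsilon_*(T)=\|\mathcal A\|^2/4$ and $\delta u^k=u_1^k-u_2^k$. By Proposition 2.1(ii) and the identity $2\epsilon_k\alpha_k=1-\alpha_k$,

$$\|\delta u^{k+1}\|^2\le\big((1-\alpha_k)^2+\alpha_k^2\|\mathcal A\|^2\big)\|\delta u^k\|^2\le(1-\alpha_k^2)\|\delta u^k\|^2 .$$

Since $\inf_k\alpha_k>0$, we obtain $\delta u^k\to0$. The function $q_1$ depends Lipschitz continuously on $u_2$, from $L^2$ to $L^\infty$. Proposition 2.1(i) therefore gives $\eta_k:=\sup_t|q_1^k-q[u_1^k]|\to0$.

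The function $\hat u^*$ is unchanged by the update, for every weight. Hence $e_k(t)=|\hat u_1^k(t)-\hat u^*(t)|$ satisfies

$$e_{k+1}(t)\le(1-\alpha_k)e_k(t)+\alpha_k\Big(K\int_0^te_k(s)\,ds+\eta_k\Big),$$

with a constant $K=K(T)>0$. For $N_k=\operatorname{ess\,sup}_te^{-2Kt}e_k(t)$, this gives

$$N_{k+1}\le(1-\alpha_k/2)N_k+\alpha_k\eta_k ,$$

and so $N_k\to0$.

Consequently, the value of $Y(T)$ in the first player's copy tends to $T$. That player's switching functions for $v$ are eventually negative. From then on, each $v_l$ decreases at least by the factor $1-\alpha_k$ at step $k$. This proves convergence.

(b) In this case there is $t_*$ such that $0\le Y(T)\le t_*$ for all $T$. Let $T\ge8t_*+2$. Both $v_3\equiv0$ and $v_3\equiv1$ solve the third equation in (13). The first two equations have a solution by Brouwer's theorem. So there are at least two NE points.

For constant $(v_1,v_2)$, write $\zeta=(2v_1-1,2v_2-1)$. Let $\Pi$ be the projection onto $[-1,1]^2$, and set

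$$\Phi(\zeta)=2T\,(\zeta_1-2\zeta_2,\ 2\zeta_1+\zeta_2)-(\beta,\beta),\qquad \beta=8Y(T)+1\le T-1 .$$

At every NE, $(v_1,v_2)$ is constant and $\zeta=\Pi\Phi(\zeta)$.

We claim that this implies $|\zeta|_\infty\le1/2$. The argument uses only that the constant vector in $\Phi$ has components of modulus at most $\beta$, so it is invariant under quarter turns. We may thus suppose, for a contradiction, that $\zeta_1=|\zeta|_\infty>1/2$. Then $\Phi_2\ge2T\zeta_1-\beta>1$, which forces $\zeta_2=1$ and hence $\zeta_1=1$. But then $\Phi_1\le-2T+\beta<0$, which contradicts $\zeta_1=1$.

Now start both players at $\hat u=\hat u^*$ and $v=0$. By Proposition 2.1(i), the iterates remain symmetric, $\hat u$ remains equal to $\hat u^*$, and $v$ remains constant in time. Moreover,

$$\zeta^{k+1}=\Pi\big((1-\alpha_k)\zeta^k+\alpha_k\Phi(\zeta^k)\big),\qquad \zeta^0=(-1,-1).$$

If $|\zeta|\ge1$, then

$$\Phi(\zeta)\cdot\zeta\ge2T|\zeta|^2-\sqrt2\,\beta|\zeta|\ge|\zeta|^2 .$$

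So the argument of $\Pi$ has Euclidean norm at least $1$. The projection preserves this property, because a clipped coordinate has modulus $1$. Hence $|\zeta^k|\ge1$ for all $k$, whereas $|\zeta|\le1/\sqrt2$ at every NE. At each time, the iterate therefore differs from every NE by at least $(1-1/\sqrt2)/2>1/8$.

The last statement follows because the set of non-halting machines is not recursively enumerable. □

Thus every family of algorithmically verifiable sufficient conditions for convergence on all horizons misses some games in which this convergence holds. Part (b) covers every rule for choosing the weights, including the adaptive rule of [8]. Part (a) is asserted only for the weight sequences stated there.

## 5 Games with Finite Data on an Infinite Horizon

We now let a counter program carry out the tests of Section 3. Two difficulties have to be overcome. There is no terminal cost that forces $z$ to be constant, and the program must compare a real number with arbitrarily fine thresholds. The first is resolved by a control that equals an average of its own future, together with a variable that stores its initial behaviour. The second is resolved by repeated addition.

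**Theorem 5.1** *For every $d\ge1$, there are matrices for the game (1)–(2) in the infinite case, and a computable map $e\mapsto y_0(e)\in\mathbb Z^n$, with the following property. If $e$ is a program for a computable map $f:Q\to Q$, then statements (i) and (ii) of Theorem 3.2 hold for the game with initial state $y_0(e)$.*

*Proof* We use a counter program, specified in Step 2, with designated counters $N$, $M_j^\pm$ and $O_j^\pm$ for $j=1,\dots,d$. The counter $N$ is never decreased, and exactly one rule increases it.

Apply Lemma 4.1 to this program. Denote by $X_{M_j^\pm}$ and $X_{O_j^\pm}$ the variables of the corresponding counters. Let $\tau$ be the variable of the rule that increases $N$, with pulse shape $\varphi$. Let $\kappa\ge1/\gamma$ be an integer. We add the controls $z_1,\dots,z_d$, listed first, and the equations

$$\begin{aligned}
&W_j''=z_j-2,\quad W_j(0)=1,\qquad V_j'=\sigma(W_j),\qquad R_j'=V_j-R_j,\\
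&U_j'=\sigma(\kappa\tau-R_j),\qquad H_j'=U_j-H_j,\\
&P''+2P'+P=\sum_j\Big[\sigma\big(H_j-X_{M_j^+}\big)+\sigma\big(X_{M_j^-}-H_j\big)\Big],\\
&a_j'=\sigma\big(X_{O_j^+}-2P\big)-\sigma\big(X_{O_j^-}-2P\big),
\end{aligned} \tag{14}$$

together with

$$z_j(t)=\sigma\Big(\int_0^\infty se^{-s}(z_j+a_j)(t+s)\,ds\Big). \tag{15}$$

All variables inside $\sigma$ in (14) are readable, and the additional eigenvalues are $0$ and $-1$. This is therefore a saturated system of the form (6). The added variables do not affect the program. For any measurable $z:[0,\infty)\to Q$, the equations (14) have a unique solution. We study this solution before imposing (15).

*Step 1: storing and multiplying.* We have $1-t^2\le W_j\le1-t^2/2$, so $V_j$ is constant for $t\ge\sqrt2$. If $z_j$ is a constant $s\in[0,1]$, this final value is

$$\mathcal V(s)=\tfrac23(1-s/2)^{-1/2}<1 .$$

In general, the final value lies between $\mathcal V(0)$ and $\mathcal V(1)$. It therefore equals $\mathcal V(\hat z_j)$ for a unique $\hat z_j\in[0,1]$. We call $\hat z\in Q$ the *stored point*. If $z$ is constant, then $\hat z=z$.

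We have $0\le R_j\le\mathcal V(\hat z_j)$, and $\int_0^\infty(V_j-R_j)\,dt=\mathcal V(\hat z_j)$. Hence

$$\int_0^\infty|R_j-\mathcal V(\hat z_j)|\,dt\le\sqrt2+1<3 .$$

Define

$$\Gamma(s)=\int_0^{2\pi}\sigma\big(\kappa\varphi(t)-\mathcal V(s)\big)\,dt,\qquad s\in[0,1].$$

This function is computable. It is positive and strictly decreasing, because $\kappa\varphi$ is continuous and takes all values in $[0,1]$.

The variable $U_j$ changes only in cycles in which $N$ is increased. Since $\sigma$ is $1$-Lipschitz, $|U_j-N\Gamma(\hat z_j)|\le3$ in all other cycles. Furthermore, $0\le U_j'\le1$ implies $0\le U_j-H_j\le1$. In every cycle in which $N$ is not increased, we thus have

$$|H_j-N\Gamma(\hat z_j)|\le4 . \tag{16}$$

*Step 2: the program.* The constants $\gamma$ and $\Gamma$ depend on the program. To avoid circularity, we supply programs for them, together with $e$, as the input of one fixed counter program. Once this counter program has been fixed, its input is computable from $e$.

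The program first finds an integer $\Theta$ with

$$4d(1+\Theta)e^{-\Theta}<\gamma. \tag{17}$$

It then goes through the tests of Lemma 3.1 for $f$, skipping the idle ones. For a test $(c,\varrho,j_*,\varsigma)$, it uses its work counters to find nonnegative integers $N$ and $M_j^\pm$, with $N$ larger than its current value, such that for all $j$ and all $s\in[0,1]$

$$\begin{aligned}
|s-c_j|\le\varrho&\ \Longrightarrow\ \gamma M_j^-+4<N\Gamma(s)<\gamma M_j^+-4,\\
|s-c_j|\ge3\varrho&\ \Longrightarrow\ N\Gamma(s)\notin[\gamma M_j^--5,\ \gamma M_j^++5].
\end{aligned} \tag{18}$$

Since $\Gamma$ is continuous, positive and strictly monotone, suitable $M_j^\pm$ exist for all large $N$. The conditions (18) can be verified in finite time when they hold, so a parallel search succeeds.

The program sets the designated counters to these values and performs $\Theta$ steps without changing them. It then raises $O_{j_*}^\varsigma$ from $0$ to $1$, lowers it again, and proceeds to the next test.

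*Step 3: the outcome of the tests.* Let $\Sigma(t)\in[0,2d]$ be the right-hand side of the equation for $P$. Then

$$P(t)=\int_0^tse^{-s}\,\Sigma(t-s)\,ds\ge0 .$$

Therefore $a_j$ can change only while one of the variables $X_{O_j^\pm}$ is positive.

Consider a time $t$ at which $X_{O_{j_*}^\varsigma}>0$. The counters $N$ and $M_j^\pm$ have been unchanged throughout $[t-\Theta,t]$. By (16)–(18), we have the following two statements.

- If $|\hat z-c|_\infty\le\varrho$, then $\Sigma=0$ on this interval. Hence $2P(t)\le4d(1+\Theta)e^{-\Theta}<\gamma$. Since $X_{O_{j_*}^\varsigma}$ reaches $\gamma$, the test changes $a_{j_*}$ strictly, in the direction $\varsigma$.
- If $|\hat z-c|_\infty\ge3\varrho$, then $\Sigma\ge1$ on this interval. Hence $2P(t)\ge2-2(1+\Theta)e^{-\Theta}>1>\gamma$, and the test changes nothing.

Lemma 3.1 now yields three alternatives for each $j$:

- if $F_j(\hat z)=0$, then $a_j\equiv0$;
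- if $F_j(\hat z)>0$, then $a_j$ is nondecreasing and eventually positive;
- if $F_j(\hat z)<0$, then $a_j$ is nonincreasing and eventually negative.

*Step 4: the equilibria.* Let $z$ satisfy (15), and suppose that $F_j(\hat z)>0$. Then $a_j\ge0$ everywhere, and $a_j\ge a_*>0$ on some interval $[t_*,\infty)$. By (15), the infimum $m_*$ of $z_j$ on this interval satisfies $m_*\ge\sigma(m_*+a_*)$. Hence $m_*=1$.

For $t\le t_*$, equation (15) then gives

$$0\le1-z_j(t)\le\int_t^{t_*}(s-t)e^{-(s-t)}\big(1-z_j(s)\big)\,ds .$$

By Gronwall's inequality, $z_j\equiv1$. So $\hat z_j=1$, which contradicts (8). In the same way, $F_j(\hat z)<0$ implies $z_j\equiv0$, again contradicting (8).

It follows that $\hat z$ is a fixed point of $f$ and that $a\equiv0$. Equation (15) becomes

$$z_j(t)=\int_t^\infty(s-t)e^{-(s-t)}z_j(s)\,ds,$$

which implies $z_j''=2z_j'$. Since $z_j$ is bounded, it is constant, and therefore $z\equiv\hat z$.

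Conversely, let $z$ be constant and equal to a fixed point of $f$. Then $\hat z=z$, Step 3 gives $a\equiv0$, and (15) holds. The remaining controls are uniquely determined by $z$. Proposition 2.1 completes the proof. □

**Corollary 5.2** *Consider the game of Theorem 5.1 with $d=3$.*

*(a) There is an integer initial state for which $\mathcal N$ is nonempty and not approximable. In particular, no NE is computable, even on $[0,1]$, and (11) holds.*

*(b) There is no algorithm that, for every integer initial state with $\mathcal N\ne\emptyset$, returns a pair of rational step functions at $L^2(0,1)$ distance less than $1/2$ from some NE.*

*Proof* For (a), apply Theorem 5.1 to the map $f$ in the proof of Corollary 3.4. That proof uses only statements (i) and (ii) of Theorem 3.2.

For (b), let $I_0,I_1$ be as in that proof. If $l$ is enumerated into $I_i$ at step $k\ge1$, set

$$f_l(z)=\big(z_1+2^{-k}(i-z_1),\ z_2,\ z_3\big).$$

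If $l$ belongs to neither set, let $f_l$ be the identity. A program for $f_l$ can be computed from $l$, because $k$ steps of the enumeration determine $f_l$ within $2^{-k}$.

Each of the corresponding games has a NE. If $l\in I_i$, every NE has $z_1=i$. Given an algorithm as in (b), we could compare the mean of the first component of its output with $1/2$. This would separate $I_0$ from $I_1$ recursively, which is impossible. □

## 6 Conclusion

Two-player LQ differential games with box constraints were shown to contain the general Brouwer fixed-point problem and the halting problem. No algorithm can therefore approximate an equilibrium to prescribed accuracy throughout this class, either on a finite horizon with computable targets or on a discounted infinite horizon with rational data. Nor is there a decidable criterion for uniqueness, or for global convergence of the SQH iteration with a constant weight, on all finite horizons. Error estimates for such methods must rest on assumptions beyond the convexity of each player's problem.

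It remains open how small the state dimension can be, and whether Corollary 3.4 holds with targets of class $C^\infty$.
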